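\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\Fscr{\mathcal{F}}
\newcommand\Xscr{\mathcal{X}}

\title{A Short Proof of \\ the Van Roy-Dong Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van Roy and Dong \cite{VanRoyDong} showed that a near-optimal action can be found in few trials when a small number of features approximate rewards well enough. Their argument rests on the analysis of the {\it eluder dimension}. We give a shorter, self-contained proof, in which the agent tries a set of actions that maximizes a determinant discounted by one half per action. Adding one action to this set bounds the error, and removing one bounds the number of trials. The proof shows that $2d$ trials suffice for $d$ features, whatever the norms of the features and coefficients.
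\end{abstract}

\section{Introduction}

Van Roy and Dong \cite{VanRoyDong} studied bandit learning with $d$ features that approximate rewards to within $\epsilon$. Du, Kakade, Wang, and Yang \cite{Du} had shown that such features can leave an agent needing exponentially many trials. The main result of \cite{VanRoyDong}, Theorem 2 there, is a complementary upper bound: up to logarithmic factors, $d$ trials suffice to come within $\epsilon\sqrt{d}$ of the best reward. Its proof adapts the eluder dimension analysis of Russo and Van Roy \cite{Russo2013,Russo2014}, which follows a sequence of confidence sets and tracks the growth of a determinant.

Related bounds come from experimental design. Lattimore, Szepesv\'{a}ri, and Weisz \cite{Lattimore} apply least squares to a sparse approximation of a Kiefer-Wolfowitz design \cite{Kiefer}. They use $O(d \log\log d)$ trials, which can exceed the number allowed in \cite{VanRoyDong}. The extra factor disappears if the design is replaced by a {\it volumetric spanner} \cite{Hazan}: a set of feature vectors that generates all the others with coefficients of Euclidean norm at most one. Spanners of size $2d-1$ can be obtained by maximizing a determinant over sets of that size and analyzing exchanges of elements \cite{Mikhalev,Bhaskara,Osinsky}; see also \cite{deHoog,Madan}. This, followed by least squares, is the simplest proof of the upper bound that we can assemble from the literature.

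In this note we show that the analysis of exchanges can be dropped. We leave the size of the set free and charge a factor of two for each element. The two facts needed, that the set is informative and that it is small, can then be read off from the conditions that neither adding nor removing an action helps. The whole proof uses only a change of coordinates, the identity $\det(I \pm vv^\top) = 1 \pm \|v\|_2^2$, a trace, and the Cauchy-Schwarz inequality.

Section \ref{se:bandit} sets out the problem. Section \ref{se:upper} states the upper bound, along with the sharper form that our argument yields. In Section \ref{se:discussion} we compare the argument with earlier ones. The appendix contains the complete proof.

\section{A Bandit Learning Problem}
\label{se:bandit}

We keep the formulation and notation of \cite{VanRoyDong}. There is a finite set $\Xscr$ of actions, a known class $\Fscr$ of functions from $\Xscr$ to $[0,1]$, and an unknown reward function $f^* \in \Fscr$. In each trial, the agent picks some $x \in \Xscr$ and sees $f^*(x)$ without noise. Its goal is to name an {\it $\epsilon'$-optimal} action, meaning one whose reward is at least $\max_{x \in \Xscr} f^*(x) - \epsilon'$.

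The agent also knows a feature map $\phi:\Xscr \to \Re^d$. For $\theta \in \Re^d$, we write $\tilde{f}_\theta(x) = \theta^\top \phi(x)$. The features are assumed to be accurate to within some $\epsilon > 0$, so that
\begin{equation}
\label{eq:accuracy}
\|f^* - \tilde{f}_{\theta^*}\|_\infty \leq \epsilon
\end{equation}
for an unknown $\theta^* \in \Re^d$. Logarithms are natural.

\section{An Upper Bound}
\label{se:upper}

The result to be proved is Theorem 2 of \cite{VanRoyDong}.
\begin{theorem}
\label{th:upper}
Fix $(\Xscr,\Fscr)$, $\phi:\Xscr \to \Re^d$, and $\epsilon > 0$. Let
$$N = 3d \log\left(1 + \frac{1}{d\epsilon^2}\right) \qquad \text{and} \qquad \epsilon' \geq 2\epsilon\left(1 + \sqrt{N}\right).$$
Some algorithm makes at most $N$ trials and returns an $\epsilon'$-optimal action whenever \eqref{eq:accuracy} holds with $\|\theta^*\|_2 \leq 1$.
\end{theorem}

\noindent We obtain it from a statement that involves neither the logarithm nor the norm of $\theta^*$.
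\begin{theorem}
\label{th:sharper}
Fix $(\Xscr,\Fscr)$ and $\phi:\Xscr \to \Re^d$. Some algorithm makes at most $2d$ trials and returns a $2\epsilon(1+\sqrt{2d})$-optimal action whenever \eqref{eq:accuracy} holds.
\end{theorem}

\noindent The algorithm tries the actions in a set $S \subseteq \Xscr$ that maximizes
\begin{equation}
\label{eq:objective}
2^{-|S|} \det \Phi_S, \qquad \text{where} \quad \Phi_S = \sum_{s \in S} \phi(s)\phi(s)^\top.
\end{equation}
It then fits the observed rewards by least squares and returns an action with the largest fitted value. It is deterministic, chooses all of its trials in advance, and does not need to know $\epsilon$.

Our contribution is the proof. Theorem \ref{th:sharper} itself can also be derived by combining \cite[Theorem 4.2]{Mikhalev} with the least squares estimate of \cite[Section 4]{Lattimore}, and with a larger constant it follows from \cite[Theorem 3]{Krieg}. We do not invoke any of these results.

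\section{Discussion}
\label{se:discussion}

The proof in \cite{VanRoyDong} only ever adds actions. It relaxes each confidence set to an ellipsoid, shows that an action with a wide confidence interval multiplies a regularized determinant by a constant factor, and caps the final determinant through the inequality of arithmetic and geometric means. Streamlined versions, such as \cite[Lemma 5.1]{Yin}, count steps in the same way. The cap is the source of the logarithm. It also uses $\|\phi(x)\|_2 \leq 1$, which is not among the stated hypotheses of the theorem.

A count of this kind cannot do without a bound on scale. Take $d=1$ and features $1,2,4,\ldots,2^n$. Each one more than doubles the determinant accumulated by its predecessors, however large $n$ is. Yet each also makes its predecessors redundant, and the maximizer of \eqref{eq:objective} keeps only the last. In general, {\it every} member of a maximizer accounts for at least half of the determinant, and there is room for only $2d$ such members. Our proof therefore needs no sequence of confidence sets, no regularizer, and no estimate of how large the determinant is.

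The spanner arguments are the closest to ours. They prescribe $|S|$, so a competing set must gain one element and lose another. To control a single action $x \notin S$, they consider all the ways of exchanging it for a member of $S$ and average the resulting inequalities. Mikhalev and Oseledets \cite[Lemma 4.1]{Mikhalev} evaluate the average by double counting in the Cauchy-Binet formula. Bhaskara, Mahabadi, and Vakilian \cite[Lemmas 3.2--3.4]{Bhaskara} derive a rank-two determinant update from the Sherman-Morrison formula and sum its cross terms. Osinsky and Kozyrev \cite[Theorem 1]{Osinsky} split each exchange into an addition and a removal, relate the leverage scores for $S$ to those for $S \cup \{x\}$, and sum the latter. Under \eqref{eq:objective}, an addition and a removal are each admissible alone. Every action is then handled by one comparison, and all comparisons refer to one matrix, which we may take to be the identity.

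The other ingredients are familiar. Selection by a maximal determinant goes back to Auerbach's lemma and was brought to bandit learning by Awerbuch and Kleinberg \cite{Awerbuch}. The rank-one identity and the freedom to change coordinates are standard, and both appear in \cite{Osinsky}. The Cauchy-Schwarz step is the one in \cite{Lattimore}. The discount in \eqref{eq:objective} is a discrete counterpart of the Lagrange multiplier for total weight in continuous optimal design. We have not seen it used to construct spanners or to prove this upper bound.

Nothing is lost by the simplification. If ties in \eqref{eq:objective} are broken in favor of smaller sets, the last inequality in \eqref{eq:remove} below becomes strict, and $2d-1$ trials suffice, as with exchanges. A global maximizer is not required either: one can start from $S=\Xscr$ and add or remove single actions for as long as this increases \eqref{eq:objective}. Finally, for the tolerance $\epsilon' = 1/4$ used for illustration in \cite{VanRoyDong}, Theorem \ref{th:sharper} applies whenever $\epsilon\sqrt{d} \leq 1/20$, since $2\epsilon(1+\sqrt{2d}) \leq 2(1+\sqrt{2})\,\epsilon\sqrt{d}$.

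\begin{thebibliography}{99}

\bibitem{VanRoyDong}
B.~Van Roy and S.~Dong.
Comments on the Du-Kakade-Wang-Yang lower bounds.
arXiv:1911.07910, 2019.

\bibitem{Du}
S.~S.~Du, S.~M.~Kakade, R.~Wang, and L.~F.~Yang.
Is a good representation sufficient for sample efficient reinforcement learning?
arXiv:1910.03016, 2019.

\bibitem{Russo2013}
D.~Russo and B.~Van Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In {\it Advances in Neural Information Processing Systems}, 2013.

\bibitem{Russo2014}
D.~Russo and B.~Van Roy.
Learning to optimize via posterior sampling.
{\it Mathematics of Operations Research}, 39(4), 2014.

\bibitem{Lattimore}
T.~Lattimore, C.~Szepesv\'{a}ri, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In {\it International Conference on Machine Learning}, 2020. arXiv:1911.07676.

\bibitem{Kiefer}
J.~Kiefer and J.~Wolfowitz.
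The equivalence of two extremum problems.
{\it Canadian Journal of Mathematics}, 12, 1960.

\bibitem{Hazan}
E.~Hazan, Z.~Karnin, and R.~Meka.
Volumetric spanners: an efficient exploration basis for learning.
arXiv:1312.6214, 2013.

\bibitem{Mikhalev}
A.~Mikhalev and I.~V.~Oseledets.
Rectangular maximum-volume submatrices and their applications.
arXiv:1502.07838, 2015.

\bibitem{Bhaskara}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian.
Tight bounds for volumetric spanners and applications.
In {\it Advances in Neural Information Processing Systems}, 2023. arXiv:2310.00175.

\bibitem{Osinsky}
A.~Osinsky and I.~Kozyrev.
Subset selection for matrices by column exchange.
arXiv:2604.14418, 2026.

\bibitem{deHoog}
F.~R.~de Hoog and R.~M.~M.~Mattheij.
Subset selection for matrices.
{\it Linear Algebra and its Applications}, 422, 2007.

\bibitem{Madan}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie.
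Combinatorial algorithms for optimal design.
In {\it Conference on Learning Theory}, 2019.

\bibitem{Krieg}
D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich.
Sampling projections in the uniform norm.
arXiv:2401.02220, 2024.

\bibitem{Yin}
D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'{c}, and C.~Szepesv\'{a}ri.
Efficient local planning with linear function approximation.
arXiv:2108.05533, 2021.

\bibitem{Awerbuch}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
{\it Journal of Computer and System Sciences}, 74(1), 2008.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{th:upper} and \ref{th:sharper}}

We start with Theorem \ref{th:sharper}. We may assume that the feature vectors span $\Re^d$, since passing to their span can only lower $d$. (If they all vanish, every action is $\epsilon$-optimal.)

Let $S$ maximize $2^{-|S|}\det\Phi_S$ over all subsets of $\Xscr$. Because $\det\Phi_\Xscr > 0$, the matrix $\Phi_S$ is positive definite. Replacing $\phi$ by $\Phi_S^{-1/2}\phi$ and $\theta^*$ by $\Phi_S^{1/2}\theta^*$ preserves \eqref{eq:accuracy} and multiplies all the determinants by the same positive number. We may therefore assume that $\Phi_S = I$.

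\begin{lemma}
\label{le:design}
We have $\|\phi(x)\|_2 \leq 1$ for all $x \in \Xscr$, and $|S| \leq 2d$.
\end{lemma}
\begin{proof}
Comparing $S$ with the sets obtained by adding or removing $x$ gives
\begin{align}
1 + \|\phi(x)\|_2^2 &= \det \Phi_{S \cup \{x\}} \leq 2 && \text{for } x \notin S, \label{eq:add}\\
1 - \|\phi(x)\|_2^2 &= \det \Phi_{S \setminus \{x\}} \leq \tfrac{1}{2} && \text{for } x \in S. \label{eq:remove}
\end{align}
The first claim follows from \eqref{eq:add} when $x \notin S$, and from $\det\Phi_{S\setminus\{x\}} \geq 0$ when $x \in S$. For the second, \eqref{eq:remove} gives
\[
d = {\rm trace}(\Phi_S) = \sum_{s \in S} \|\phi(s)\|_2^2 \geq |S|/2. \qedhere
\]
\end{proof}

The agent tries each action in $S$ and forms $\hat{\theta} = \sum_{s \in S} f^*(s)\phi(s)$. Let $\Delta = f^* - \tilde{f}_{\theta^*}$. Since $\Phi_S = I$, we have $\hat{\theta} - \theta^* = \sum_{s \in S} \Delta(s)\phi(s)$. For every $x \in \Xscr$, the Cauchy-Schwarz inequality and Lemma \ref{le:design} give
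\[
\left|(\hat{\theta} - \theta^*)^\top \phi(x)\right|
\leq \epsilon\sqrt{|S|} \left(\sum_{s \in S} \big(\phi(s)^\top\phi(x)\big)^2\right)^{1/2}
= \epsilon\sqrt{|S|}\,\|\phi(x)\|_2
\leq \epsilon\sqrt{2d}.
\]
Hence $\|\tilde{f}_{\hat{\theta}} - f^*\|_\infty \leq \epsilon(1+\sqrt{2d})$, and any action that maximizes $\tilde{f}_{\hat{\theta}}$ is $2\epsilon(1+\sqrt{2d})$-optimal. This proves Theorem \ref{th:sharper}.

If $d\epsilon^2 \leq 1$, then $N \geq 3d\log 2 > 2d$, so Theorem \ref{th:upper} follows from Theorem \ref{th:sharper}. If $d\epsilon^2 > 1$, then the inequality $\log(1+u) \geq u/2$ for $u \in [0,1]$ gives $\epsilon' \geq 2\epsilon\sqrt{N} \geq \sqrt{6}$. As rewards lie in $[0,1]$, every action is then $\epsilon'$-optimal and no trial is needed. This proves Theorem \ref{th:upper}. \qed

\end{document}
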